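# The Optimal Probability of Deanonymizing Diffusion in the Bitcoin P2P Network

Claude

*Autonomous unpublished manuscript*

## Abstract

When transactions are relayed by diffusion, an eavesdropper with $\theta$ connections to every server can use relay times to guess where a transaction began. Fanti and Viswanath showed that on a $d$-regular tree the eavesdropper eventually succeeds with probability at least a constant $C_d$, which does not depend on $\theta$. They left open the maximum-likelihood (ML) probability of detection and the existence of an efficient ML estimator. We give a polynomial-time ML estimator and an exact expression for its probability of detection, for every degree $d\ge3$, every $\theta$ and every observation time. The limiting probability is $C_d+\Theta(\theta/(d+\theta))$, uniformly in both parameters. A linear-time estimator already achieves a gain of this order. We also prove that diffusion is strictly more anonymous than the trickle protocol it replaced. The limiting probability is the same on large random regular graphs.

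## 1. Introduction

A Bitcoin user who can be linked to one transaction can often be linked to many, because the ledger is public. One way to make the first link is to watch the transaction spread over the peer-to-peer (P2P) network and infer which server sent it first.

**Anonymity of flooding.** Fanti and Viswanath [1] modeled this attack by an *eavesdropper* with $\theta$ connections to each node of a $d$-regular tree. For *trickle*, the protocol used until 2015, they showed that the ML probability of detection tends to $1-\frac{d}{2(d+\theta)}$ [1, Thm. 3.3]. For *diffusion*, its replacement, their main theorem is the lower bound [1, Thm. 4.2]
$$
C_d=1-d\Big(1-I_{1/2}\big(\tfrac1{d-2},1+\tfrac1{d-2}\big)\Big),
$$
where $I$ is the regularized incomplete Beta function. This is the constant that Shah and Zaman found for an adversary with no timing information, and $C_d\to1-\log2\approx0.307$ as $d\to\infty$ [2, 3].

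We know of no later improvement of this bound. It does not show how much the timestamps are worth, or which of the two protocols is safer.

### 1.1 Problem and Contributions

Let $p(t)$ be the ML probability of detection for diffusion at time $t$, and let $p_\infty$ be its limit. Table 1 summarizes our results.

**(1) Exact analysis.** A change of clock turns the likelihood of a source into the probability that a fresh diffusion meets a list of deadlines. This gives a polynomial-time ML estimator, an exact expression for $p(t)$, and a convergence rate. The first two were posed as open problems in [1, Sec. 5.2].

**(2) Closed-form bounds.** The exact expression is the expectation of a recursively defined quantity, so we also prove explicit bounds $L$ and $U$. For all $d\ge3$ and $\theta>0$,
$$
C_d<L(d,\theta)\le p_\infty\le U(d,\theta)<1-\frac{d}{2(d+\theta)}.
$$

**(3) The value of timestamps.** Both $L-C_d$ and $p_\infty-C_d$ lie within absolute constant factors of $\theta/(d+\theta)$.

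*Table 1: Diffusion on a $d$-regular tree.*

| | Fanti and Viswanath [1] | This paper |
|---|---|---|
| Efficient ML estimator | open | Thm. 3.1 |
| $p(t)$ | open | exact (Thm. 3.2) |
| $p_\infty$ | $\ge C_d$ | $C_d+\Theta\big(\frac{\theta}{d+\theta}\big)$ (Thm. 4.3) |
| $d\to\infty$, $\theta$ fixed | $\ge1-\log2$ | $=1-\log2$ |

**Paper Structure.** Section 2 sets up the model. Section 3 treats the ML estimator, and Section 4 gives the explicit bounds. Section 5 compares the protocols and passes to finite graphs. Section 6 discusses earlier work, and Section 7 concludes. All proofs are in Appendix A.

## 2. Model and Problem Statement

### 2.1 Network and Spreading Protocol

We use the model of [1]. The network is the infinite $d$-regular tree, $d\ge3$. The source $v^*$ is infected at time $0$. An infected node passes the message to each uninfected neighbor after an independent $\mathrm{Exp}(1)$ delay. We write $X_u$ for the infection time of $u$, and $V_t=\{u:X_u\le t\}$.

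### 2.2 Adversarial Model

Node $u$ *reports* to the adversary at time $\tau_u$, where the delays $\tau_u-X_u$ are independent exponentials of rate $\theta$. We allow any real $\theta>0$. At time $t$ the adversary knows the graph, the starting time, the set of reporters $R_t=\{u:\tau_u\le t\}$, and their timestamps.

**Source Estimation.** An estimator outputs a node, except that it abstains, and fails, if it has observed nothing. It is *label-blind* if the law of its output commutes with automorphisms of the tree. The ML estimator with uniform tie-breaking is label-blind. So are the two estimators analyzed for diffusion in [1]:

- The *first-timestamp* estimator outputs the earliest reporter.
- *Reporting centrality* looks for a node whose adjacent subtrees each contain fewer than half of the reporters.

Throughout, logarithms are natural, and
$$
k=d-2,\qquad a=k+\theta,\qquad \alpha=\theta/a,
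$$
$$
y(s)=\frac{e^{as}-1}{a},\qquad g(s)=\alpha e^{ks}+(1-\alpha)e^{-\theta s}.
$$
We will often use
$$
g(0)=1,\qquad g'(s)=k\theta e^{-\theta s}y(s).\tag{1}
$$
The probability of no report by time $t$ is $q_t=e^{-\theta t}g(t)^{-d/k}$ (Lemma A.1).

### 2.3 Problem Statement

We want to compute $p(t)$ and $p_\infty$. We do so by reducing to a test between the two ends of an edge.

Deleting an edge leaves two *branches*. Each is a rooted tree in which every node has $k+1$ children. Let $\mathsf P$ be the law of the process on a branch whose root $o$ is infected at time $0$. Let $\mathsf Q$ be its law when $o$ is infected at an $\mathrm{Exp}(1)$ time. Expectations $\mathbb E$ are under $\mathsf Q$, and a prime denotes an independent copy. Define
$$
J(Z)=1-\frac d2\,\mathbb E\min(Z,Z').
$$
The minimum is concave, so Jensen's inequality gives
$$
J(\mathbb E[Z\mid\mathcal F])\le J(Z)\quad\text{for every }\sigma\text{-field }\mathcal F.\tag{2}
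$$

**Proposition 2.1.** *Fix an edge, and a statistic of a branch on which $\mathsf P$ has density $Z$ with respect to $\mathsf Q$. Let $\mathtt M$ be a label-blind estimator. Suppose that the branch containing its output is determined by the statistics of the two branches and by independent randomness.*

1. *If $\mathtt M$ never abstains, its probability of detection is at most $J(Z)$.*
2. *If the statistic is the list of reports up to time $t$, and $\mathtt M$ abstains exactly when there are none, the bound is $J(Z)+kq_t/2$.*

*In both cases, equality holds if and only if $\mathtt M$ almost surely picks the branch of larger density whenever the densities differ.*

(Proof in Section A.1)

## 3. Analysis of the ML Estimator

### 3.1 Deadline Centrality

Give each reporter $u\in R_t$ the *deadline* $\delta_u=\zeta(\tau_u)$, where
$$
\zeta(s)=\frac1k\log\frac{\theta e^{at}+ke^{as}}{\theta e^{at}+k}.
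$$
Put $\delta_u=\infty$ for all other nodes. The *deadline centrality* $A(v)$ is the probability that a fresh diffusion started at $v$ reaches every node by its deadline.

On a rooted tree, define
$$
f_u(x)=\mathbf 1\{x\le\delta_u\}\prod_{c\text{ child of }u}m_c(x),\qquad
m_u(x)=\int_x^\infty e^{-(z-x)}f_u(z)\,dz,\tag{3}
$$
with $f_u=m_u=1$ if the subtree of $u$ has no reporter. Thus $f_u(x)$ is the probability of meeting all deadlines in that subtree if $u$ is infected at time $x$. Likewise, $m_u(x)$ is this probability if the parent of $u$ is infected at time $x$. Rooting the whole tree at $v$ gives $A(v)=f_v(0)$.

**Theorem 3.1.** *Suppose $R_t\neq\emptyset$. The likelihood of source $v$ is*
$$
q_t\,A(v)\prod_{u\in R_t}\theta e^{\theta(t-\tau_u)}.\tag{4}
$$
*The function $\log A$ is concave along every path, and its maximizers lie in the subtree spanned by $R_t$. If that subtree has $n$ nodes, the maximizers can be found with $\mathrm{poly}(n)$ real arithmetic operations and evaluations of $\exp$ and $\log$.*

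(Proof in Section A.3)

The change of clock $\zeta$ absorbs the evidence from all the nodes that have stayed silent. Only a finite tree remains.

### 3.2 Probability of Detection

Run the recursion (3) on a single branch with root $o$, and set
$$
H_t=\frac{a}{\theta e^{at}+k}\cdot\frac{f_o(0)}{m_o(0)}.\tag{5}
$$

**Theorem 3.2.** *For all $d\ge3$, $\theta>0$ and $t>0$,*
$$
p(t)=1-\frac d2\,\mathbb E\min(H_t,H_t')+\frac k2\,q_t,\tag{6}
$$
*and no label-blind estimator does better. As $t\to\infty$, $H_t$ converges in $L^1(\mathsf Q)$ to a limit $H$. Moreover,*
$$
p_\infty=J(H),\qquad p_\infty-d\,e^{-\theta t}\le p(t)\le p_\infty.\tag{7}
$$

(Proof in Section A.4)

Concavity along paths makes the ML estimator optimal for all edge tests at once, which gives (6). For (7), we also reveal $V_t$ to the adversary. Later reports then carry no information about the source. We show that this extra information is worth at most $de^{-\theta t}$.

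## 4. Closed-Form Bounds

### 4.1 Weighted Reporting Centrality

Give each reporter $u$ the weight
$$
\frac1{y(\tau_u)}=\frac{a}{e^{a\tau_u}-1}.
$$
*Weighted reporting centrality* outputs the node whose adjacent subtrees each carry less than half of the total weight. When $R_t\ne\emptyset$, this node almost surely exists and is unique. Subtree sums find it in time linear in the size of the subtree spanned by $R_t$.

**Theorem 4.1.** *As $t\to\infty$, the probability of detection of weighted reporting centrality tends to*
$$
L(d,\theta)=1-\frac d2+\frac{da}{2\pi}\int_0^\infty\frac{1-|\Psi(i\xi)|^{-2/k}}{\xi^2}\,d\xi,
$$
*where*
$$
\Psi(\lambda)=1+\alpha(1-\alpha)\int_0^\infty(1-e^{-\lambda z})\,z^{\alpha-2}(1+z)^{-1-\alpha}\,dz.
$$
*Hence $p_\infty\ge L(d,\theta)$. This value strictly exceeds the limiting probability of detection of the first-timestamp estimator.*

(Proof in Section A.5)

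These weights arise because the total weight of a branch is exactly the density of $\mathsf P$ with respect to $\mathsf Q$ on its unlabeled timestamps.

### 4.2 Upper Bound

**Theorem 4.2.** *Let $\mathrm{Cat}_n=\frac1{n+1}\binom{2n}{n}$. Then*
$$
p_\infty\le U(d,\theta):=1-\frac d2\sum_{n\ge1}\mathrm{Cat}_{n-1}\,
\frac{\prod_{l=1}^{n-1}(1+kl)^2}{\prod_{l=1}^{2n-1}(2+al)}.
$$

(Proof in Section A.6)

If the two sides of an edge reach equal sizes before the first report, its endpoints become indistinguishable. The term $n=1$ is the symmetry argument used for trickle in [1].

For example, $U(3,1)=1-\frac38\log3<0.589$. The first-timestamp formula of [1, Thm. 4.1] would give the larger value $\log2$ here. That formula is derived for a source of degree $d-2$, as its proof states. All comparisons in this paper concern the regular tree.

### 4.3 The Value of Timestamps

**Theorem 4.3.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge3$ and $\theta>0$,*
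$$
C_d+c_1\frac{\theta}{d+\theta}\;\le\;L(d,\theta)\;\le\;p_\infty\;\le\;C_d+c_2\frac{\theta}{d+\theta}.
$$

(Proof in Section A.7)

For the upper bound, we reveal the infected set of each branch at the time of its second report, and bound the effect of the one earlier report geometrically.

**Implications.**

(1) The bound $C_d$ is never tight. It is the exact limiting performance of reporting centrality (Section A.5), so weighting always helps.

(2) As $d\to\infty$, we have $p_\infty\to1-\log2$ if and only if $\theta=o(d)$. Reporting centrality is asymptotically optimal in exactly this regime.

## 5. Discussion

### 5.1 Comparison: Trickle vs. Diffusion

The first term of the series in Theorem 4.2 is $1/(d+\theta)$, and all its terms are positive. Therefore
$$
p_\infty<1-\frac{d}{2(d+\theta)},
$$
and the right side is the limiting value for trickle. In this model, the change of protocol strictly improved anonymity for every $d\ge3$ and every number of connections. For $d\to\infty$ and $\theta=o(d)$, it lowered the probability of detection from $1/2$ to $1-\log2$.

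**Finite graphs.** On a finite network the source can be drawn uniformly, and no restriction on estimators is needed.

**Corollary 5.1.** *Fix $d\ge3$ and $\theta>0$. Let $G_n$ be finite $d$-regular graphs such that, for every $r$, the fraction of nodes whose radius-$r$ ball induces a tree tends to $1$. Let the source be uniform. Then the best probability of detection, over all estimators that see all timestamps, tends to $p_\infty$.*

(Proof in Section A.8)

Random $d$-regular graphs satisfy the hypothesis in probability, because their expected number of cycles of each fixed length is bounded [14].

### 5.2 Open Problems

We have not found an elementary closed form for $p_\infty$, or the leading constant of $p_\infty-C_d$ as $\theta/d\to0$. We do not claim that the rate in (7) is sharp. Both of our estimators use the starting time, and it would be useful to know the optimum when that time is hidden.

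## 6. Related Work

**Bitcoin and Anonymity.** The eavesdropper model and reporting centrality are due to Fanti and Viswanath [1], the closest earlier work. Dandelion [9] takes a different approach and redesigns the relay protocol.

**Rumor Source Detection.** For a snapshot of the infected set, Shah and Zaman [2, 3] showed that the ML estimator is the centroid and computed $C_d$. Dong, Zhang and Tan [4] treated snapshots of finite size. Splitting the error among the subtrees of the source, as in Proposition 2.1, follows these papers.

Timestamps at a subset of nodes are studied in [5, 6], and noisy signals from a deterministic cascade in [7]. Altarelli et al. [8] use belief propagation, which is exact on trees, for discrete-time epidemics with noisy observations. Recursion (3) is message passing of the same kind. What we add is the change of clock, the concavity, and the analysis of the probability of detection.

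**Tools.** We use the mixed Poisson representation of birth processes [10], the Mecke formula [11], and Prékopa's theorem that marginals of log-concave functions are log-concave [13]. The path count in Theorem 4.2 adapts the first-tie calculation for Pólya urns in [12]. The polytopes in Section A.4 are order polytopes [15] with added upper bounds.

## 7. Conclusion

Optimal deanonymization of diffusion can be computed efficiently and analyzed exactly on regular trees. Timestamps add $\Theta(\theta/(d+\theta))$ to what the adversary learns by counting reporters. Diffusion is safer than trickle, but on high-degree networks an eavesdropper with one connection per server still finds about 31% of sources.

## Appendix A. Proofs

### A.1 Proof of Proposition 2.1

Let the edge be $vw$, with branches $B\ni v$ and $B'\ni w$. Under source $v$ the pair of branches has law $\mathsf P\otimes\mathsf Q$, and under source $w$ it has law $\mathsf Q\otimes\mathsf P$. On the two statistics, these laws have densities $Z$ and $Z'$ with respect to $\mathsf Q\otimes\mathsf Q$.

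Let $q$ be the probability of abstaining. By label-blindness, $\varepsilon=\mathbb P_v(\mathtt M\in B')$ is the same for all directed edges. Hence
$$
\mathbb P_v(\mathtt M=v)=1-q-d\varepsilon,\qquad
2\varepsilon=\mathbb E\big[Z\,\mathbf 1\{\mathtt M\in B'\}+Z'\,\mathbf 1\{\mathtt M\in B\}\big].
$$
When $\mathtt M$ does not abstain, the integrand is at least $\min(Z,Z')$, with equality exactly under the stated condition. This proves case 1.

In case 2, we have $Z=Z'$ on the event of no reports, and the integral of $Z$ over that event is $q_t$. So $2\varepsilon\ge\mathbb E\min(Z,Z')-q_t$, with the same condition for equality. Substituting $q=q_t$ gives the claim. ∎

### A.2 A Poisson Representation

**Lemma A.1.** *Under $\mathsf Q$ there is a variable $W\sim\mathrm{Gamma}(1/k,1)$ with the following properties.*

1. *Given $W$, the infection times form a Poisson process of intensity $kWe^{kx}$. The timestamps form one of intensity $Wg'(s)$. In particular, $\mathsf Q(R_s=\emptyset)=g(s)^{-1/k}$, and $|R_s|/g(s)\to W$ almost surely.*
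2. *The density of $\mathsf P$ on the unlabeled set of timestamps is $K=\sum_u1/y(\tau_u)$. Its density on $W$ is $Z_0=kW$.*
3. $J(Z_0)=C_d$.

*Proof.* Take $W\sim\mathrm{Gamma}(\beta,1)$ and, given $W$, a Poisson process of intensity $kWe^{kx}$. Given a history with $n$ points up to time $x$, the mean of $W$ is $(\beta+n)e^{-kx}$. The mixture is therefore the pure birth process with rates $k(\beta+n)$.

Under $\mathsf Q$ the number of infected nodes has rates $1+kn$, which is the case $\beta=1/k$. Adding independent delays gives a Poisson process of intensity
$$
\int_0^skWe^{kx}\theta e^{-\theta(s-x)}dx=Wg'(s).
$$
This proves part 1.

Under $\mathsf P$, the nodes other than the root correspond to $\beta=1+1/k$, and the root adds an independent $\mathrm{Exp}(\theta)$ timestamp. The ratio of the two Gamma densities is $kW$.

For a Poisson process $\Pi$ of intensity $\lambda$ and a function $F\ge0$, the Mecke formula [11] states that $\mathbb E\sum_{s\in\Pi}F(s,\Pi)=\int\mathbb EF(s,\Pi\cup\{s\})\lambda(s)\,ds$. Apply it to the timestamps given $W$. By (1),
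$$
\mathbb E[K\,F(\Pi)]=\mathbb E\Big[kW\int_0^\infty\theta e^{-\theta s}F(\Pi\cup\{s\})\,ds\Big]=\mathbb E_{\mathsf P}F(\Pi).
$$
This proves part 2.

Finally, $\frac12\mathbb E\min(Z_0,Z_0')=\mathbb E[kW\mathbf 1\{W<W'\}]$. This is the probability that a $\mathrm{Gamma}(1+1/k,1)$ variable is smaller than an independent $\mathrm{Gamma}(1/k,1)$ variable, which is $1-I_{1/2}(1/k,1+1/k)$. ∎

### A.3 Proof of Theorem 3.1

**Likelihood.** Put $h=g(t)^{-1/k}$. The identity $a\,g(t-x)=e^{-\theta t-kx}(\theta e^{at}+ke^{ax})$ gives
$$
g(t-x)^{-1/k}=h\,e^{x-\zeta(x)},\qquad \zeta'(x)=\frac{e^{-\theta(t-x)}}{g(t-x)}.\tag{8}
$$
Let $S$ be the subtree spanned by $R_t\cup\{v\}$, rooted at $v$. Let $j_u$ be the number of children of $u$ in $S$.

The likelihood is an integral over infection times $(x_u)_{u\in S}$ that increase away from $x_v=0$ and satisfy $x_u\le\tau_u$ at reporters. These constraints force $x_u\le t$ throughout $S$. The integrand has three kinds of factors:

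- The edges of $S$ contribute $\prod_{u\ne v}e^{(j_u-1)x_u}$.
- Each $u\in S$ contributes $e^{-\theta(t-x_u)}$, times $\theta e^{\theta(t-\tau_u)}$ if it is a reporter.
- Each silent subtree attached to $u$ contributes $g(t-x_u)^{-1/k}$, by Lemma A.1.

Set aside the constants $\theta e^{\theta(t-\tau_u)}$, and substitute $z_u=\zeta(x_u)$. By (8), the factor of a node $u\ne v$ becomes
$$
e^{(j_u-1)x_u}\,e^{-\theta(t-x_u)}\,g(t-x_u)^{-(k+1-j_u)/k}\,dx_u
=h^{1-j_u}e^{(j_u-1)z_u}\,dz_u.
$$
The factor of $v$ is $e^{-\theta t}h^{d-j_v}$. Since $\sum_uj_u=|S|-1$, the exponents of $h$ sum to $d$. What remains is the density of a fresh diffusion from $v$, integrated over $\{z_u\le\delta_u\text{ for all }u\}$. This proves (4).

The same calculation applies to a branch. Under $\mathsf P$ the source has $k+1$ neighbors, so $q_tA(v)$ is replaced by $e^{-\theta t}h^{k+1}f_o(0)$. Under $\mathsf Q$ the source is an extra node above $o$, which has one neighbor and never reports, so we get $h\,m_o(0)$. Taking the ratio shows that

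$$
H_t\text{ is the density of }\mathsf P\text{ on the reports up to time }t.\tag{9}
$$

**Concavity.** By induction and Prékopa's theorem, all $f_u$ and $m_u$ are nonincreasing and log-concave. Let $r_u=f_u(0)/m_u(0)$. Then $r_u=1$ if the subtree of $u$ has no reporter, and $r_u>1$ otherwise.

Since $m_c'(0)=m_c(0)-f_c(0)$, log-concavity gives $m_c(x)\le m_c(0)e^{-(r_c-1)x}$. Inserting this in (3) yields
$$
r_u\ge1+\sum_c(r_c-1).
$$
In particular, $r_u\ge r_c$ for every child $c$.

For an edge $vw$, write $r(v|w)$ for $r_v$ in the branch containing $v$. Splitting the deadlines between the two branches gives
$$
\frac{A(w)}{A(v)}=\frac{r(w|v)}{r(v|w)}.
$$
As the directed edge $vw$ advances along a path, the numerator cannot increase and the denominator cannot decrease. So $\log A$ is concave along paths. It follows that
$$
r(v|w)>r(w|v)\ \Longrightarrow\ A(u)<A(v)\text{ for all }u\text{ in the branch of }w.\tag{10}
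$$
Applying (10) to the edges that leave the subtree spanned by $R_t$ shows that the maximum is attained, and only on that subtree.

**Complexity.** The deadlines cut $[0,\infty)$ into at most $n+1$ intervals. On each interval, every $f_u$ and $m_u$ is a linear combination of the functions $x^ie^{jx}$ with $0\le i,j\le n$. This follows by induction: products add degrees, and the integral in (3) raises each maximum degree by at most one. Both operations take polynomially many steps on the coefficients. Running (3) from each of the $n$ candidates finishes the proof. ∎

### A.4 Proof of Theorem 3.2

By (5), (9) and (10), the ML estimator always picks the branch of larger density. Proposition 2.1 then gives (6) and optimality. Optimality also shows that $p(t)$ is nondecreasing, since an estimator may ignore later reports once it has seen one. The proof of (7) needs two lemmas.

Work on one branch, and let $\sigma_1<\sigma_2$ be its first two report times. Let $s$ be either a fixed time $t>0$ or $\sigma_2$. The *snapshot at $s$* consists of $s$, the infected set $S=V_s$, and the reports up to time $s$.

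For $S\ne\emptyset$, put $b_u=y(\min(\tau_u,s))$ and define the polytope
$$
\mathcal P=\{z\in\mathbb R^S:\ z_o\ge0,\ \ z_u\le z_c\text{ for each child }c\text{ of }u,\ \ z_u\le b_u\}.
$$
Let $H_s^+$ be the $(|S|-1)$-dimensional volume of its face $\{z_o=0\}$, divided by $\operatorname{vol}\mathcal P$. Define $\pi_u$ in the same way from the face $\{z_u=b_u\}$. If $S=\emptyset$, put $H_s^+=0$. Let $D_u$ be the number of nodes on the path from $o$ to $u$, counting both ends.

**Lemma A.2.** *$H_s^+$ is the density of $\mathsf P$ on the snapshot at $s$, and also on the snapshot together with all later reports. Moreover,*
$$
\frac{|S|}{y(s)}\le H_s^+\le\frac{|S|}{y(s)}+\sum_{u:\,\tau_u<s}\frac{D_u}{y(\tau_u)}.\tag{11}
$$

*Proof.* Let $j_u$ count the children of $u$ in $S$. Under $\mathsf Q$, the joint density of the snapshot and the infection times in $S$ is
$$
\prod_{u\in S}e^{(j_u-1)x_u}\,e^{-(k+1-j_u)(s-x_u)}\,\theta^{\mathbf 1\{u\in R_s\}}e^{-\theta(\min(\tau_u,s)-x_u)}.\tag{12}
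$$
This equals $\prod_ue^{ax_u}$ times a function of the snapshot. The substitution $z_u=y(x_u)$ turns its integral into that function times $\operatorname{vol}\mathcal P$. Under $\mathsf P$ the expression is the same, with $x_o$ fixed at $0$. So $H_s^+$ is the density on the snapshot. By the strong Markov property, the later evolution has the same conditional law under $\mathsf P$ and $\mathsf Q$.

Apply the divergence theorem on $\mathcal P$ to the vector fields $(1,\dots,1)$ and $z$. Both are tangent to the faces $z_u=z_c$, so
$$
H_s^+=\sum_u\pi_u,\qquad |S|=\sum_ub_u\pi_u.
$$
Hence
$$
H_s^+=\frac{|S|}{y(s)}+\sum_{u:\,\tau_u<s}\pi_u\Big(1-\frac{b_u}{y(s)}\Big).
$$
Next take the field whose $w$-coordinate is $z_w$ for $w$ on the path from $o$ to $u$, and $0$ otherwise. Its divergence is $D_u$, and its outward flux through every face is nonnegative. Thus $b_u\pi_u\le D_u$, and (11) follows. ∎

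**Lemma A.3.** *For fixed $t$, there is a function $\tilde H$ of the reports up to time $t$ such that $0\le\tilde H\le H_t^+$ and $\mathbb E\tilde H\ge1-e^{-\theta t}$.*

*Proof.* Put $\tilde H=0$ if $R_t=\emptyset$. Otherwise, for $u\in S$ and $z\ge0$, define
$$
F_u(z)=\mathbf 1\{z\le b_u\}\prod_cT_c(z),\qquad T_u(z)=\int_z^\infty F_u(r)\,dr,
$$
where $c$ runs over the children of $u$ in $S$. Then $H_t^+=F_o(0)/T_o(0)$.

Let $\tilde S\subseteq S$ be the union of the paths from $o$ to the reporters. Define $\tilde F_u$ and $\tilde T_u$ by the same recursion on $\tilde S$, with the same $b_u$. Set $\ell_u=\tilde F_u/\tilde T_u$ and $\tilde H=\ell_o(0)$. This depends only on the reports.

For $u\in\tilde S$, let $\beta_u$ be the least $b_w$ in the subtree of $u$. Almost surely it is attained at a single node, which is a reporter. Both $T_u$ and $\tilde T_u$ are positive exactly on $[0,\beta_u)$. On that interval $\ell_u$ is nondecreasing, because $\tilde T_u$ is log-concave.

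*Step 1: $\tilde H\le H_t^+$.* Let $\rho_u=F_u/\tilde F_u$ on $\{\tilde F_u>0\}$. For $z<\beta_u$, let $\mu_z$ be the probability measure $\tilde F_u(r)\,dr/\tilde T_u(z)$ on $(z,\infty)$. Then
$$
\frac{T_u(z)}{\tilde T_u(z)}=\int\rho_u\,d\mu_z.\tag{13}
$$
If $\rho_u$ is nonincreasing, so is (13). Also, $\rho_u$ is a product of ratios $T_c/\tilde T_c$ for children in $\tilde S$ and of functions $T_c$ for the other children. By induction, every $\rho_u$ is nonincreasing. So $T_o(0)/\tilde T_o(0)\le\rho_o(0)$, which is the claim.

*Step 2: $\sum_{u\in R_t}\pi_u\le\tilde H$.* Consider the polytope for the subtree of $u$ in $S$, with the lower constraint $z_u\ge z$. Let $\Phi_u(z)$ be the total volume of its faces $\{z_w=b_w\}$ with $w\in R_t$. We show by induction that $\Phi_u\le\ell_uT_u$ on $[0,\beta_u)$, for $u\in\tilde S$.

By Fubini's theorem and the induction hypothesis,
$$
\Phi_u(z)=\mathbf 1\{u\in R_t\}F_u(b_u)+\int_z^{\beta_u}F_u(r)\sum_{c\in\tilde S}\frac{\Phi_c(r)}{T_c(r)}\,dr
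\le\int_{(z,\infty)}\rho_u\,d(-\tilde F_u).
$$
Here we used that $-d\tilde F_u$ has density $\tilde F_u\sum_c\ell_c$, plus an atom $\tilde F_u(b_u)$ at $b_u$ when $u\in R_t$.

Let $\nu_z$ be the probability measure $-d\tilde F_u/\tilde F_u(z)$ on $(z,\infty)$. Since $\ell_u$ is nondecreasing,
$$
\frac{\tilde F_u(r)}{\tilde F_u(z)}\ge\frac{\tilde T_u(r)}{\tilde T_u(z)}\qquad(z\le r<\beta_u).
$$
So $\nu_z$ stochastically dominates $\mu_z$. As $\rho_u$ is nonincreasing, (13) gives
$$
\Phi_u(z)\le\tilde F_u(z)\int\rho_u\,d\mu_z=\ell_u(z)T_u(z).
$$
Taking $u=o$ and $z=0$ proves the claim.

*Step 3: the mean.* Let $\varphi_u$ be the density of $X_u$ under $\mathsf Q$. For a reporter $u$, multiply $\pi_u$ by the density of the snapshot. The result is $e^{-a\tau_u}$ times the integral of (12) over the other infection times, with $x_u=\tau_u$.

Now sum over the infected sets and reporter sets containing $u$, and integrate out the other timestamps. This leaves $e^{-a\tau_u}$ times the joint density of $(X_u,\tau_u)$ on the diagonal, which is $\theta\varphi_u(\tau_u)$. By Lemma A.1, $\sum_u\varphi_u(x)=e^{kx}$. Hence
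$$
\mathbb E\sum_{u\in R_t}\pi_u=\int_0^t\theta e^{-ax}e^{kx}\,dx=1-e^{-\theta t}.\qquad∎
$$

We return to the theorem. By Lemma A.2, $\mathsf P$ has a density $H$ on the collection of all reports. By (9) and martingale convergence, $H_t\to H$ in $L^1$.

Conditioning $\tilde H\le H_t^+$ on the reports up to time $t$ gives $\tilde H\le H_t$. Since $\mathbb EH_t=1$, we have $\mathbb E(H_t-\tilde H)\le e^{-\theta t}$. Together with (2), this yields
$$
J(H_t)\le J(H)\le J(H_t^+)\le J(\tilde H)\le J(H_t)+de^{-\theta t}.\tag{14}
$$
Now (7) follows from (6), the monotonicity of $p$, and $q_t\to0$. ∎

### A.5 Proof of Theorem 4.1

The weight of a branch increases to $K$, which has mean $1$ by Lemma A.1. The law of $K$ has no atoms, because the earliest timestamp has a continuous law given $W$ and the other timestamps.

Once there is a report, the estimator fails exactly when some subtree adjacent to the source carries more than half of the weight. These $d$ events are disjoint. So the probability of detection tends to
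$$
1-d\,(\mathsf P\otimes\mathsf Q)(K<K')=1-d\,\mathbb E[K\mathbf 1\{K<K'\}]=J(K).
$$
The same argument, using $|R_t|/g(t)\to W$, shows that unweighted reporting centrality has limit $J(Z_0)=C_d$.

To evaluate $J(K)$, substitute $z=1/(e^{as}-1)$. Then
$$
g=\frac{d}{dz}\big[z^\alpha(1+z)^{1-\alpha}\big],\qquad
-\frac{dg}{dz}=\alpha(1-\alpha)z^{\alpha-2}(1+z)^{-1-\alpha}.
$$
For $\operatorname{Re}\lambda\ge0$, Lemma A.1 therefore gives
$$
\mathbb Ee^{-\lambda K/a}=\mathbb Ee^{-W(\Psi(\lambda)-1)}=\Psi(\lambda)^{-1/k}.
$$
The identities $\mathbb E\min(K,K')=1-\frac12\mathbb E|K-K'|$ and $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\,\xi^{-2}d\xi$ now give $J(K)=L(d,\theta)$.

The first-timestamp estimator picks a branch using only unlabeled timestamps, so Proposition 2.1 applies to it with $Z=K$. With positive probability, one branch reports first while the other has enough reports in the next unit of time to carry more weight. The equality condition fails, so the inequality is strict. ∎

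### A.6 Proof of Theorem 4.2

Fix an edge $vw$, and let $(i,j)$ count the infected nodes in its two branches. Let $\mathcal E$ be the event that $i=j$ at some time before the first report, and let $\sigma$ be the first such time.

Before the first report, $i$ increases at rate $1+ki$, $j$ increases at rate $1+kj$, and a report occurs at rate $\theta(i+j)$. The total rate is $2+a(i+j)$. Under source $v$ the counts start from $(1,0)$. There are $\mathrm{Cat}_{n-1}$ lattice paths from $(1,0)$ that first meet the diagonal at $(n,n)$. Each is followed without a report with probability
$$
\frac{\prod_{l=1}^{n-1}(1+kl)^2}{\prod_{l=1}^{2n-1}(2+al)}.
$$
So $\mathbb P_v(\mathcal E)$ is the series in the theorem.

By symmetry, the law of $(\sigma,n)$ on $\mathcal E$ is the same under sources $v$ and $w$. Given the history of the counts, each infected subtree grows from its root along uniformly chosen boundary edges, independently of the other. Its law depends only on its size. Hence the law of $(\sigma,V_\sigma)$ on $\mathcal E$ is the same under both sources.

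By the strong Markov property, the same is true of the law of all reports on $\mathcal E$. The two laws of the reports thus share a component of mass $\mathbb P_v(\mathcal E)$. This means that $\mathbb E\min(H,H')\ge\mathbb P_v(\mathcal E)$, and (7) finishes the proof. ∎

### A.7 Proof of Theorem 4.3

All implied constants in this section are absolute. Until part (d), assume $\eta:=\theta/k\le1$. Then $\eta/4\le\theta/(d+\theta)\le\eta$.

Weighting $\mathsf Q$ by $Z_0$ gives $W$ the density
$$
\gamma^*(w)=\frac{w^{1/k}e^{-w}}{\Gamma(1+1/k)}.
$$
We have $\gamma^*\le1$, because $w^{1/k}e^{-w}\le\int_w^\infty x^{1/k}e^{-x}dx$. Also $\gamma^*\ge e^{-2}/2$ on $[1/2,2]$. The density of $Z_0$ under $\mathsf Q$ is $\gamma(r)=\gamma^*(r/k)/(kr)$. With $c_0=e^{-2}/4$, it follows that
$$
\gamma(r)\le\frac1{kr}\ \text{ for }r>0,\qquad \gamma(r)\ge\frac{c_0}{k^2}\ \text{ for }r\in[k/2,2k].\tag{15}
$$

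**Part (a): Linearization.** Suppose $Z\ge0$ and $\mathbb E[Z\mid W]=Z_0$. Let $\omega(x)=\mathbb E\min(x,Z_0)$, so that $\omega''=-\gamma$. Set $\Delta=\mathbb E\omega(Z_0)-\mathbb E\omega(Z)$. We claim that
$$
\frac d2\Delta\le J(Z)-C_d\le d\Delta,\qquad
\Delta=\mathbb E\int_{Z_0}^Z(Z-r)\gamma(r)\,dr.\tag{16}
$$
The first inequality holds because $\mathbb E\min(Z,Z')\le\mathbb E\omega(Z)$, by Jensen's inequality. The second holds because
$$
\mathbb E\min(Z,Z')-2\mathbb E\omega(Z)+\mathbb E\omega(Z_0)
=\int_0^\infty\big(\mathsf Q(Z>r)-\mathsf Q(Z_0>r)\big)^2dr\ge0.
$$
The formula for $\Delta$ is Taylor's formula at $Z_0$, whose linear term has mean zero.

**Part (b): Lower bound.** Take $Z=K$. Consider the event that $W\in[1/2,1]$ and some node reports by time $s_0=1/(4a)$. On this event, $Z_0\le k$ and $K\ge1/y(s_0)>3k$. By (15), the integral in (16) is then at least $c_0$. That integral is always nonnegative.

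The condition on $W$ has probability at least $c_0/(2k)$. Using (1), $y(s)\ge s$ and $a\le2k$, we get
$$
g(s_0)-1\ge k\theta e^{-1/4}s_0^2/2=\Omega(\eta).
$$
So, given $W\in[1/2,1]$, a report by time $s_0$ has probability $\Omega(\eta)$. Hence $\Delta=\Omega(\eta/k)$, and $L-C_d=\Omega(\eta)$.

**Part (c): Upper bound.** Take $s=\sigma_2$ and $Z=H_s^+$. By Lemma A.2 and (2), we have $\mathbb E[Z\mid W]=Z_0$ and $p_\infty\le J(Z)$.

Let $\chi(x)=\min(x^2,|x|^{3/2})$. For $x\ge-1$ we have $(1+x)\log(1+x)-x\le\chi(x)$. By (15) and (16),
$$
p_\infty-C_d\le\frac dk\,\mathbb E\Big[Z\log\frac Z{Z_0}-Z+Z_0\Big]
\le3\,\mathbb E\Big[Z_0\,\chi\Big(\frac{Z-Z_0}{Z_0}\Big)\Big].\tag{17}
$$
Let $N=|V_s|-2$ count the infected nodes that have not reported. Given $W$, the pairs $(X_u,\tau_u)$ form a Poisson process. So, given $W$ and $s$, the variable $N$ is Poisson with mean
$$
\int_0^sZ_0e^{kx}e^{-\theta(s-x)}dx=Z_0e^{-\theta s}y(s).
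$$
Let $D$ be the value of $D_u$ at the first reporter. By (11), $Z-Z_0=E_1+E_2+E_3$, where
$$
E_1=-Z_0(1-e^{-\theta s}),\qquad
E_2=\frac{N}{y(s)}-Z_0e^{-\theta s},\qquad
0\le E_3\le\frac{3D}{y(\sigma_1)}.
$$
Since $\chi(x_1+x_2+x_3)\le9\sum_i\chi(x_i)$, it suffices to show that $\mathbb E[Z_0\chi(E_i/Z_0)]=O(\eta)$ for each $i$.

*First term.* It is at most $\eta^{3/2}\,\mathbb E[Z_0(ks)^{3/2}]$. The variable $Y=W(g(s)-1)$ is $\mathrm{Gamma}(2,1)$ and independent of $W$. Since $g(s)\ge\alpha e^{ks}$ and $\alpha\ge\eta/2$,
$$
ks\le\log(2/\eta)+\log(1+Y/W).
$$
Under the weighting by $Z_0$, the last term has a bounded moment of order $3/2$, because $\gamma^*\le1$. The first term is therefore $O(\eta^{3/2}\log^{3/2}(2/\eta))=O(\eta)$.

*Second term.* By the Poisson variance, it is at most $\mathbb E[E_2^2/Z_0]\le\mathbb E[1/y(\sigma_2)]$. By Lemma A.1, $\sigma_2$ has density $\frac1k(1+\frac1k)(g-1)\,g'\,g^{-2-1/k}$. We have $g'/y\le k\theta$ by (1). Also $g'(x)-k(g(x)-1)=k(1-e^{-\theta x})\ge0$. Hence
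$$
\mathbb E\frac1{y(\sigma_2)}\le\frac\theta k\Big(1+\frac1k\Big)\int_0^\infty g^{-2-1/k}g'\,dx=\eta.
$$

*Third term.* Bound the contribution of the first reporter by the sum over all nodes, and apply Hölder's inequality. The third term is at most
$$
3^{3/2}\,\mathbb E\sum_uZ_0^{-1/2}D_u^{3/2}\,y(\tau_u)^{-3/2}\le3^{3/2}\,\Sigma_1^{3/4}\,\Sigma_2^{1/4},
$$
where
$$
\Sigma_1=\mathbb E\sum_uZ_0^{-2/3}y(\tau_u)^{-3/2},\qquad
\Sigma_2=\mathbb E\sum_uD_u^6\,y(\tau_u)^{-3/2}.
$$
Rescaling by $a$ shows that $\int_0^\infty(1+ax)^6y(x)^{-1/2}dx=O(a^{-1/2})$. Since $\gamma^*\le1$, we have $\mathbb E[Z_0\cdot Z_0^{-2/3}]\le4k^{-2/3}$. Lemma A.1 and (1) then give
$$
\Sigma_1=\theta\,\mathbb E[Z_0^{1/3}]\int_0^\infty e^{-\theta x}y(x)^{-1/2}dx=O(\theta k^{-2/3}a^{-1/2}).
$$
There are $(k+1)^{j-1}$ nodes with $D_u=j$, and each has a $\mathrm{Gamma}(j,1)$ infection time. So
$$
\sum_uD_u^6\,\varphi_u(x)=e^{-x}\sum_{j\ge1}j^6\frac{((k+1)x)^{j-1}}{(j-1)!}=O\big(e^{kx}(1+ax)^6\big),
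$$
by the sixth moment of a Poisson variable. Convolving with the reporting delay gives an intensity of $O(\theta\,y(x)(1+ax)^6)$. Hence $\Sigma_2=O(\theta a^{-1/2})$. The third term is $O(\theta k^{-1/2}a^{-1/2})=O(\eta)$.

By (17), $p_\infty-C_d=O(\eta)$.

**Part (d): The case $\theta>k$.** Here $\theta/(d+\theta)\ge1/4$, so the upper bound holds with $c_2\ge4$.

For the lower bound, add to each timestamp an independent delay that is $0$ with probability $k/\theta$ and $\mathrm{Exp}(k)$ otherwise. Multiplying Laplace transforms shows that the total reporting delay becomes $\mathrm{Exp}(k)$. This operation acts on unlabeled timestamps in the same way under $\mathsf P$ and $\mathsf Q$. By Lemma A.1 and (2), $L(d,\theta)\ge L(d,k)$. Part (b) gives $L(d,k)-C_d=\Omega(1)$. ∎

### A.8 Proof of Corollary 5.1

Fix $t$ and $\varepsilon>0$. Choose $r$ so that, on the tree, $V_t$ lies within distance $r$ of the source with probability at least $1-\varepsilon$. In $G_n$, the ball of radius $2r+1$ around the source induces a tree with probability $1-o(1)$. So we can couple the two processes to agree up to time $t$, and to stay within distance $r$ of the source, with probability at least $1-\varepsilon-o(1)$.

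**Lower bound.** Form the union of all shortest paths between nodes of $R_t$. If it is a tree, output a maximizer of deadline centrality on it. When the coupling succeeds, this is the ML estimator of Theorem 3.1. Its probability of detection is at least $p(t)-\varepsilon-o(1)$.

**Upper bound.** Reveal $V_t$ to the adversary, which can only help. By the Markov property, later reports are then uninformative. As the source is uniform, an optimal rule maximizes the likelihood of the snapshot at $t$, with ties broken uniformly.

Suppose $V_t$ induces a tree. The likelihood then depends only on this tree, its reports, and the number of edges leaving each of its nodes. It therefore agrees with the likelihood on the regular tree. There, by Proposition 2.1, Lemma A.2 and (14), the rule succeeds with probability at most
$$
J(H_t^+)\le p_\infty+de^{-\theta t}.
$$
On $G_n$ it succeeds with probability at most $p_\infty+de^{-\theta t}+\varepsilon+o(1)$.

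Letting $n\to\infty$, then $\varepsilon\to0$, and then $t\to\infty$ proves the corollary. ∎
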